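# User Capacity and Nash Equilibria of Multi-Carrier CDMA with Fixed Random Sequences and Exponentially Many Carriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bits-per-joule power control game for multi-carrier CDMA is studied with matched filters, no power limit, and the actual cross-correlations of fixed spreading sequences drawn uniformly from the real unit sphere. The processing gain $N$ tends to infinity, the number of carriers is $e^{\kappa N+o(N)}$ with $\kappa>0$, and the load per carrier tends to $\alpha\ne1$ users per chip. An explicit sharp threshold is found for all users to reach the utility-maximizing SIR $\gamma^*$, whatever the channel gains. As $\kappa$ grows, the supportable load rises from the matched filter limit $1/\gamma^*$ to the limit $1+1/\gamma^*$ of optimally designed sequences. For flat gains, and for Rayleigh multipath fading with subexponentially many taps, the same threshold governs the existence of a pure Nash equilibrium. Below it there is, with high probability, a strict equilibrium whose carrier loads are within three users of the average and whose normalized energy efficiency is asymptotically max-min optimal among allocations meeting the target. The result is an existence theorem, and no distributed algorithm is claimed.

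## I. Introduction

Meshkati, Chiang, Schwartz, Poor and Mandayam [1], [2] introduced a game in which the users of a multi-carrier CDMA uplink divide their power among carriers to maximize the bits delivered per joule. They found that a best response uses one carrier, at a fixed signal to interference plus noise ratio (SIR) $\gamma^*$. They also observed that choosing carriers acts as a form of interference avoidance. The probability that an equilibrium exists was computed for two users and two carriers, and larger systems were simulated. Later work has treated hierarchical play [3], [4] and channel selection with rate utilities [5].

The existence analysis in [1], [2] replaces each squared cross-correlation by its mean $1/N$. This suits sequences that change with every symbol, and it limits each carrier to about $N/\gamma^*$ users. When sequences are fixed, the averaging hides part of the avoidance effect, since a user who picks a carrier also picks the sequences it will meet there. Three questions follow. How many users can carrier selection support? Up to what load does a Nash equilibrium exist? How much capacity or efficiency is lost by requiring one?

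We answer these questions for exponentially many carriers and limiting load $\alpha\ne1$. The capacity threshold is explicit and holds for arbitrary gains. For flat gains, or Rayleigh multipath with subexponentially many taps, exact equilibria exist up to that threshold, and the best of them asymptotically lose nothing in max-min normalized efficiency.

The threshold connects two classical limits. With random sequences on one carrier, the matched filter supports $1/\gamma^*$ users per chip [6]. With optimal sequences it supports $1+1/\gamma^*$ [7]. The closest work between these limits that we know is that of Santipach and Honig [8] and Dai, Liu and Rider [9]. There, one user chooses from an exponentially large codebook against independent random interferers. Here no sequence may be changed or left out, all interferers are themselves selected, and every user must prefer its own carrier.

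Section II collects the tools we use, and Section III states the model and the theorems. Section IV proves the converse. Section V constructs groups of users that outsiders do not wish to join, and Section VI assembles them into an equilibrium. Numerical values and conclusions follow in Sections VII and VIII.

## II. Background

Throughout, $\mu$ is the uniform law on the unit sphere of $\mathbb R^N$, and "w.h.p." means with probability tending to one as $N\to\infty$. Let $n/N\to\alpha$, and let $Y$ be an $N\times n$ matrix with independent $\mathcal N(0,1/N)$ entries. We use four known results.

**(T1) Wishart large deviations** [10]. The $\min(n,N)$ nonzero eigenvalues of $YY^T$ have density
$$Z_N^{-1}\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{(|n-N|-1)/2}e^{-N\lambda_i/2}.$$
Their empirical measure, scaled to mass $\min(\alpha,1)$, obeys a large deviation principle in the weak topology. The speed is $N^2$ and the rate is the convex functional
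$$\mathcal I(\rho)=-\tfrac12\iint\ln|x-y|\,d\rho\,d\rho+\tfrac12\int(x-|\alpha-1|\ln x)\,d\rho+\lim N^{-2}\ln Z_N .$$
It vanishes at the Marchenko–Pastur law.

**(T2) Marton's inequality** [11], [12]. Suppose a law has relative entropy $H$ with respect to a product law on $r$ coordinates. Then the two laws have a coupling in which the expected number of differing coordinates is at most $\sqrt{rH/2}$.

**(T3) Han's inequality** [13]. For an exchangeable law on $n$ coordinates, let $H_j$ be the relative entropy of a $j$-coordinate marginal with respect to a fixed i.i.d. law. Then $H_j/j\le H_n/n$.

**(T4) Concentration** [14]. Let $V$ be Haar distributed on $SO(n)$ and independent of $Y$. A function of $(V,Y)$ that is $L$-Lipschitz in the Frobenius norm deviates from its mean by more than $r$ with probability at most $2e^{-c_0Nr^2/L^2}$, where $c_0=c_0(\alpha)>0$. The same bound holds under $\mu$. In particular, for deterministic $M$ of bounded operator norm, all entries of $V^TMV-(\operatorname{tr}M/n)\,\mathrm{Id}$ are uniformly $o(1)$ w.h.p. This last statement also holds on $O(n)$.

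Several ideas are also borrowed. The spectral calculation follows the method for quartic matrix models [15]. Matching a first-moment bound by extracting groups parallels the coloring of random graphs [16]. Comparison with a planted model [17] and absorption of leftover elements [18] are standard in random combinatorics.

## III. The Power Control Game with Fixed Sequences

There are $K$ users and $D$ orthogonal carriers. User $k$ has a sequence $s_k$, used on every carrier, and gains $h_{k\ell}>0$. The $s_k$ are independent with law $\mu$. For the signal model of [1], the matched filter SIR given the sequences is
$$\gamma_{k\ell}=\frac{p_{k\ell}h_{k\ell}}{I_{k\ell}},\qquad I_{k\ell}=\sigma^2+\sum_{j\ne k}(s_j^Ts_k)^2p_{j\ell}h_{j\ell},\tag{1}$$
where $\sigma^2>0$. User $k$ chooses powers $p_{k\ell}\ge0$, with no upper limit, to maximize
$$u_k=\frac{\sum_\ell f(\gamma_{k\ell})}{\sum_\ell p_{k\ell}}.$$
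A silent user has utility zero. As in [1], $f(0)=0$ and $f(\gamma)/\gamma$ has a positive maximum at a unique point $\gamma^*>0$.

The utility is a weighted average, over the carriers in use, of $(f(\gamma_{k\ell})/\gamma_{k\ell})\,h_{k\ell}/I_{k\ell}$. Hence the best responses are the nonzero power vectors that use only carriers maximizing $h_{k\ell}/I_{k\ell}$, each at SIR $\gamma^*$ [1, Proposition 1]. A user alone in the system would obtain
$$\bar u_k=\frac{f(\gamma^*)}{\gamma^*\sigma^2}\max_\ell h_{k\ell}.$$
Call an allocation *admissible* if every user transmits and has SIR at least $\gamma^*$ on each carrier it uses. Every pure Nash equilibrium is admissible.

We let $N\to\infty$ with
$$\frac{K}{ND}\to\alpha\in(0,\infty)\setminus\{1\},\qquad\frac{\ln D}{N}\to\kappa\in[0,\infty).\tag{2}$$
The value $\alpha=1$ is excluded because the following parametrization degenerates there. For $0\le t<\min(1,1/\alpha)$, put
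$$w=1-\alpha t^2,\qquad a=\frac{1-\alpha t}{w},\qquad b=\frac{1-t}{w},\qquad\beta=\frac{t}{ab},$$
$$J(t)=\alpha b-(1-a)^2,\tag{3}$$
$$\Lambda(t)=\tfrac14\Big[2\ln w-\alpha\ln(1-t)-\tfrac1\alpha\ln(1-\alpha t)-(1+\alpha)t+\tfrac32\alpha t^2\Big].\tag{4}$$
We will use the identities
$$1-b=ta,\quad 1-a=\alpha tb,\quad a+b-1=abw,\quad a-\alpha b=(1-\alpha)/w.\tag{5}$$
Differentiation gives
$$J'=-\frac{\alpha}{w^3}\big[1-6\alpha t^2+4\alpha(1+\alpha)t^3-3\alpha^2t^4\big],\qquad\Lambda'=-\frac{\beta J'}{4}.\tag{6}$$
Since $1+\alpha\ge2\sqrt\alpha$, the bracket is at least $(1-t\sqrt\alpha)^3(1+3t\sqrt\alpha)>0$. So $J$ decreases strictly from $\alpha$ to $(\alpha-1)_+$, and $\Lambda$ increases strictly from $0$ to $\infty$. Define $t_\kappa$ and $\mathcal J$ by
$$\Lambda(t_\kappa)=\kappa,\qquad\mathcal J=\mathcal J(\alpha,\kappa)=J(t_\kappa).$$

**Theorem 1 (capacity).** *Assume (2), and let the positive gains be arbitrary.*

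*(a) If $\gamma^*\mathcal J>1$, then w.h.p. there is no admissible allocation, and hence no pure Nash equilibrium.*

*(b) If $\gamma^*\mathcal J<1$ and $\theta>0$, then w.h.p. every admissible allocation has $\min_k u_k/\bar u_k\le1-\gamma^*\mathcal J+\theta$.*

*(c) If $\gamma^*\mathcal J<1$ and $\kappa>0$, then w.h.p. an admissible allocation exists.*

For equilibria we assume that the gains are independent of the sequences and are of one of two kinds.

- *Flat:* $h_{k\ell}=h_k$, with arbitrary $h_k>0$.
- *Rayleigh multipath:* $h_{k\ell}=\big|\sum_{r=0}^{T-1}g_{kr}e^{-2\pi\mathrm i r\ell/D}\big|^2$, with $T=e^{o(N)}$. The taps $g_{kr}$ are independent circular complex Gaussians, and each user may have any nonzero variance profile.

**Theorem 2 (equilibrium).** *Assume (2) with $\kappa>0$, and let the gains be flat or Rayleigh multipath. If $\gamma^*\mathcal J<1$ and $\theta>0$, then w.h.p. there is a strict pure Nash equilibrium in which the number of users on each carrier is within $3$ of $K/D$, and*
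$$u_k/\bar u_k\ge1-\gamma^*\mathcal J-\theta\quad\text{for every }k.$$

In the averaged model, admissibility requires $\gamma^*\alpha\le1$. The theorems say that carrier selection replaces the load $\alpha$ by the smaller number $\mathcal J(\alpha,\kappa)$.

## IV. The Least Interference on a Carrier

We first identify the spectrum of a group with unusually low interference. Let $x_\pm=(\sqrt a\pm\sqrt{\alpha b})^2$, which are positive by (5). Define
$$\nu_t=(1-\alpha)_+\delta_0+\rho_t,\qquad d\rho_t=\frac{(w+\beta x)\sqrt{(x_+-x)(x-x_-)}}{2\pi x}\,dx\quad\text{on }[x_-,x_+].$$
Parametrize the complement of $[x_-,x_+]$ by
$$x=\frac{(\alpha+av)(1+bv)}{v},\qquad|v|^2<\frac{\alpha}{ab},\tag{7}$$
and define $g$ by
$$xg(x)=(1+bv)(1+tav)=1+v+tab\,v^2.\tag{8}$$
Solving (7) for $v$ and using (5), we get
$$2xg(x)=\beta x^2+zx+1-\alpha-(w+\beta x)\sqrt{(x-x_-)(x-x_+)}.\tag{9}$$
Here $z=w-\beta(a+\alpha b)$, and the root is asymptotic to $x$ at infinity. The jump of $g$ across the cut is that of the Stieltjes transform of $\rho_t$, its residue at $0$ is $(1-\alpha)_+$, and $xg\to1$ at infinity. Thus $\nu_t$ is a probability measure and $g(x)=\int(x-\lambda)^{-1}d\nu_t(\lambda)$. Expanding (8) at infinity yields
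$$\int\lambda\,d\nu_t=\alpha,\qquad\int\lambda^2d\nu_t=\alpha(1+J(t)).\tag{10}$$

**Proposition 1.** *Let $n/N\to\alpha$ and $0<t<\min(1,1/\alpha)$.*

*(i) For independent uniform sequences,*
$$\Pr\Big\{\frac1n\sum_{k\le n}\ \sum_{j\le n,\,j\ne k}(s_j^Ts_k)^2\le J(t)\Big\}\le e^{-\alpha\Lambda(t)N^2+o(N^2)}.$$

*(ii) Let $\lambda_i^*$, $i\le\min(n,N)$, be equally spaced quantiles of $\rho_t$. The ordered nonzero eigenvalues of $YY^T$ satisfy $\max_i|\lambda_i-\lambda_i^*|\le N^{-2}$ with probability at least $e^{-\alpha\Lambda(t)N^2-o(N^2)}$.*

*Proof:* Consider the convex functional
$$\mathcal I(\rho)+\frac{z-1}{2}\int x\,d\rho+\frac\beta4\int x^2d\rho.\tag{11}$$
Its first variation at $\rho_t$ is
$$\Omega(x)=\tfrac12\big(zx+\tfrac12\beta x^2-|\alpha-1|\ln x\big)-\int\ln|x-y|\,d\rho_t(y).$$
By (9), for $x>0$,
$$2x\,\Omega'(x)=(w+\beta x)\operatorname{Re}\sqrt{(x-x_-)(x-x_+)}.$$
This is negative to the left of $[x_-,x_+]$, zero on it, and positive to its right. So $\rho_t$ is supported where $\Omega$ is least, and therefore minimizes (11).

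Comparing $\rho_t$ with $\rho_{t'}$ and using (10), we find
$$\mathcal I(\rho_{t'})-\mathcal I(\rho_t)\ge-\tfrac14\alpha\beta(t)\,\big(J(t')-J(t)\big).$$
The same holds with $t$ and $t'$ exchanged, so $\frac{d}{dt}\mathcal I(\rho_t)=-\alpha\beta J'/4$. Since $\rho_0$ is the Marchenko–Pastur law, (6) gives $\mathcal I(\rho_t)=\alpha\Lambda(t)$.

For (i), take the $s_k$ to be the normalized columns of $Y$. Independently of them, all column norms lie within $1/N$ of $1$ with probability $e^{-O(N\ln N)}$. Suppose this happens together with the event in (i). For any fixed $\varepsilon>0$ and large $N$, the empirical measure then has first moment within $\varepsilon$ of $\alpha$ and second moment at most $\alpha(1+J(t))+\varepsilon$. Such measures form a weakly closed set, on which $\mathcal I\ge\alpha\Lambda(t)-O(\varepsilon)$ by the minimality of $\rho_t$ in (11). Apply (T1) and let $\varepsilon\to0$.

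For (ii), the density of $\rho_t$ is bounded, so $|\lambda_i^*-\lambda_j^*|$ is at least a constant times $|i-j|/N$. The Riemann sums for the logarithmic energy therefore converge, uniformly over the box in (ii). On this box the density in (T1) is $e^{-N^2\mathcal I(\rho_t)+o(N^2)}$, and the volume of the box is $e^{-O(N\ln N)}$. $\Box$

*Proof of Theorem 1(a) and (b):* Fix $t>t_\kappa$ and let $n=\lceil K/D\rceil$. There are at most $K^n=e^{\alpha\kappa N^2+o(N^2)}$ sets of $n$ users. W.h.p., none of them satisfies the event in Proposition 1(i).

Given an admissible allocation, assign each user to a carrier maximizing $h_{k\ell}/I_{k\ell}$ among those it uses. Then $u_k/\bar u_k\le\sigma^2/I_{k\ell}$. Some carrier $\ell$ is assigned at least $n$ users. For any $n$ of them, with the sum taken over this set,
$$I_{k\ell}\ge\sigma^2+\gamma^*\sum_{j\ne k}(s_j^Ts_k)^2I_{j\ell}.$$
Divide by $I_{k\ell}$, average over $k$, and use $y+1/y\ge2$. This gives
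$$\frac1n\sum_k\frac{\sigma^2}{I_{k\ell}}\le1-\gamma^*J(t).$$
Both statements follow on taking $t$ close to $t_\kappa$. $\Box$

## V. Groups That Attract No Other User

A group with low interference can be part of an equilibrium only if no outsider would do better there. The next inequality shows that the large deviation cost for an outsider to match the members' interference exceeds the cost per member of forming the group.

**Proposition 2.** *For $0<t<\min(1,1/\alpha)$, the point $x_0=J(t)-1/\beta$ satisfies $x_0\le\min\operatorname{supp}\nu_t$, and*
$$\int\frac{\lambda\,d\nu_t}{\lambda-x_0}\le\alpha,\qquad\Xi:=\frac12\int\ln\big(\beta(\lambda-x_0)\big)\,d\nu_t>\Lambda(t).$$

*Proof:* By (5), the equation in (7) at $x=x_0$ has the two roots $v=-\alpha t/a$ and $v=-1/(tb)$. They are negative, so $x_0\le x_-$. Put
$$\omega=\alpha t^2b/a=t(1-a)/a.$$
The root in the closed disc of (7) is the first if $\omega\le1$ and the second if $\omega>1$. If $\alpha<1$, then $a>1/2$, so $\omega<1$ and $x_0=-(1-t)(2a-1)/t<0$. This proves the claim about the support.

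The first integral equals $1-x_0g(x_0)$. For the second, integrating $g\,dx$ from $-\infty$ gives, to the left of the support,
$$\int\ln(\lambda-x)\,d\nu_t=\ln\frac{-\alpha}{v}+(1-\alpha)\ln\Big(1+\frac{av}{\alpha}\Big)+abw\,v+\frac{tab}{2}v^2.\tag{12}$$

*Case $\omega\le1$.* By (8), the first integral is $(\alpha t/a)(1-t(1-a))$. This is at most $\alpha$ exactly when $\omega\le1$. Substituting $v=-\alpha t/a$ in (12) and subtracting (4), we obtain
$$4(\Xi-\Lambda)=\frac{\alpha t^2}{2}+\sum_{j\ge3}\frac{\alpha-\alpha^{j-1}}{j}t^j+\frac{\alpha^2t^3(1-t)}{1-\alpha t}.$$
For $\alpha<1$ every term is positive. For $\alpha>1$, the last term equals $\alpha^2t^3+\sum_{j\ge4}(\alpha-1)\alpha^{j-2}t^j$. It dominates the negative series term by term, because $\alpha^{j-1}-\alpha\le(j-2)(\alpha-1)\alpha^{j-2}$.

*Case $\omega>1$.* Here $\alpha>1$, and by (8) the first integral equals $\alpha$. Write $y=\alpha t$ and $\tau=1/\alpha$. The condition $\omega>1$ reads $y(1+t-t^2)>1$, so $4/5<y<1$. From (12),
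$$\begin{aligned}4\Xi&=2\ln\frac\omega b-2(\alpha-1)\ln\Big(1-\frac t\omega\Big)+\frac{y(2t-1)}{\omega}\\&\ge2\ln\frac\omega b+\frac{y(1+2t)-2t}{\omega}\ \ge\ 2\ln\frac\omega b+\frac{2}{5\omega}.\end{aligned}$$
In (4), substitute $w=(1-t)/b$ and $1-\alpha t=\alpha t^2(1-t)/\omega$, and use $-\ln(1-t)\le y\tau/(1-\tau)$. This gives
$$4\Lambda\le-2\ln b+\tau\ln\omega-\tau\ln\tau+\tau\big(\tfrac32y^2-2y-2\ln y\big).$$
The last bracket is convex in $y$ and negative at $4/5$ and at $1$. Hence
$$4(\Xi-\Lambda)\ge\ln\omega+\frac{2}{5\omega}-\frac1e\ge\frac25-\frac1e>0.\qquad\Box$$

From now on $\kappa>0$. A *group* is an ordered list of $n$ distinct users. If their sequences are $s_1,\dots,s_n$, put
$$Q=\sum_{j\le n-2}s_js_j^T.$$
The last two members are omitted because they may later be removed.

**Proposition 3.** *There are constants $c,C>0$, $0<\eta<(\alpha-\mathcal J)/3$ and $0<\bar t<t_\kappa$, depending only on $\alpha$ and $\kappa$, with the following property. Fix $t\in(\bar t,t_\kappa)$, $\kappa_0>\Lambda(t)$ and $\varepsilon>0$, and let $n/N\to\alpha$. For large $N$ there is a probability density $\phi$ with respect to $\mu^{\otimes n}$, invariant under a common orthogonal transformation of its arguments, whose marginals satisfy*
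$$\phi_S\le e^{\varepsilon N+\kappa_0N(|S|-2)}\qquad(|S|\ge2).\tag{13}$$
*Wherever $\phi>0$, for all $k$ and all $i\ne k$,*
$$\|Q\|\le C,\qquad(s_i^Ts_k)^2\le\varepsilon,\qquad\Big|\sum_{j\ne k}(s_j^Ts_k)^2-J(t)\Big|\le\varepsilon,\tag{14}$$
$$\mu\{x:x^TQx\le\mathcal J+2\eta\}\le e^{-(\kappa+2c)N}.\tag{15}$$

*Proof:* Apply Proposition 2 at $t_\kappa$. We can choose $\xi<\xi'<x_0$ close to $x_0$, and then small $\eta$ and $c$, so that at $t=t_\kappa$
$$\xi'<\min\operatorname{supp}\nu_t,\qquad\int\frac{\lambda\,d\nu_t}{\lambda-\xi'}<\alpha,\qquad\frac12\int\ln\frac{\lambda-\xi}{\mathcal J+2\eta-\xi}\,d\nu_t>\kappa+3c.\tag{16}$$
By continuity, (16) holds on an interval $(\bar t,t_\kappa)$.

Let $X_0$ have the law of $Y$ conditioned on the event in Proposition 1(ii). We may write $X_0=U\Sigma V$, with $U,\Sigma,V$ independent and $U,V$ Haar orthogonal. Let $X_*=U\Sigma_*V$, where $\Sigma_*$ has singular values $\sqrt{\lambda_i^*}$. For an independent copy $G$ of $Y$ and a small fixed $\delta>0$, put
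$$X=\sqrt{1-\delta^2}\,X_0+\delta G.$$
Let $s_1,\dots,s_n$ be the normalized columns of $X$.

*Geometry.* By (T4), (10) and Gaussian tail bounds, the following hold w.h.p., with errors uniform over entries:

- $X^TX=\mathrm{Id}+o(1)$ entrywise.
- The diagonal entries of $(X_*^TX_*)^2$ are $1+J(t)+o(1)$.
- The matrix $[s_1\cdots s_n]$ is within $O(\delta)$ of $X_*$ in operator norm.

These give (14) when $\delta$ is small.

Let $R=X_*X_*^T$, and let $Z$ consist of the last two columns of $X_*$. By (T4) and (16), w.h.p.
$$Z^T(R-\xi')^{-1}Z=\Big(\frac1\alpha\int\frac{\lambda\,d\nu_t}{\lambda-\xi'}\Big)\mathrm{Id}+o(1)\prec\mathrm{Id}.$$
By the Schur complement, all eigenvalues of $R-ZZ^T$ then exceed $\xi'$. This matrix has limiting spectrum $\nu_t$ and is within $O(\delta)$ of $Q$. So for small $\delta$ we have $Q-\xi\succ0$ and
$$N^{-1}\ln\det(Q-\xi)\ge\int\ln(\lambda-\xi)\,d\nu_t-c.$$
For $M\succ0$, a Gaussian integral in polar coordinates gives $\int(x^TMx)^{-N/2}d\mu=(\det M)^{-1/2}$. Markov's inequality with $M=Q-\xi$, together with (16), proves (15).

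*Marginals.* For a set $S$ of $j$ columns, let $\psi_S$ be the density of $X_S$ with respect to the law of $Y_S$. The passage from $X_0$ to $X$ preserves the Gaussian law. By Proposition 1(ii), the full density is therefore at most $e^{nN(\Lambda(t)+o(1))}$. By (T3),
$$\mathbb E\ln\psi_S(X_S)\le jN(\Lambda(t)+o(1)).$$

With $|\cdot|$ denoting the Frobenius norm, we can write
$$\ln\psi_S(x)=-\tfrac N2(\delta^{-2}-1)|x|^2+\chi_S(x).$$
The gradient of $\chi_S$ is $N\delta^{-2}\sqrt{1-\delta^2}$ times a weighted average of values of $(X_0)_S$. Since $\|X_0\|$ is bounded, $\chi_S$ is $O_\delta(N\sqrt j)$-Lipschitz.

Both terms are invariant under left multiplication by orthogonal matrices, so we may drop $U$. We may also replace $\Sigma$ by $\Sigma_*$, at an error $O(N^{-2})$ in operator norm. For $j<n$, the columns $V_S$ have the same law under $O(n)$ and $SO(n)$. Apply (T4) to $\chi_S(X_S)$ and to $|X_S|$, whose mean is $O(\sqrt j)$. For each $\zeta>0$, we obtain $c_1>0$ such that, for large $N$,
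$$\Pr\{\ln\psi_S(X_S)>jN(\Lambda(t)+\zeta)\}\le4e^{-c_1Nj}.$$
For $j=n$ this probability is zero. The bounds sum to $o(1)$ over all nonempty $S$, since there are at most $n^j$ sets of size $j$. Take $\zeta<\kappa_0-\Lambda(t)$. There is then a constant $j_0$ such that, w.h.p., $\ln\psi_S(X_S)\le\kappa_0N(j-2)$ whenever $j\ge j_0$.

For $j<j_0$, the Gaussian mean of $\psi_S$ is one. So there is a point $x^*$ with $\psi_S(x^*)\le2$ and Gram matrix $\mathrm{Id}+o(1)$. By exchangeability, $x^*$ need depend only on $j$. When $X^TX=\mathrm{Id}+o(1)$ entrywise, polar decomposition puts every such $X_S$ within $o(1)$ of a rotation of $x^*$. The Lipschitz bound then gives $\ln\psi_S(X_S)\le o(N)$.

*Conditioning.* Let $\mathcal G$ be the event that (14) and (15) hold and that each $\psi_S(X_S)$ with $|S|\ge2$ is at most half the right side of (13). This event is rotation invariant and has probability at least $1/2$. Conditioned on $\mathcal G$, each marginal density of $X$ is at most $2\psi_S$ and vanishes wherever the bound on $\psi_S$ fails. Integrating out the column lengths gives the required $\phi$. $\Box$

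By invariance, every one-coordinate marginal of $\phi$ equals one. Call a group a *$t$-group* if $\phi>0$ at its sequences. Say that a group *attracts* a unit vector $x$, or a user with that sequence, if $x^TQx\le\mathcal J+\eta$.

## VI. Existence of Nash Equilibrium

In this section $\bar t<t<t_\kappa$ and
$$\Lambda(t)<\kappa_0<\kappa,\qquad0<20\varepsilon<\min(\kappa_0,\ \kappa-\kappa_0,\ c,\ \eta),\qquad m=\lceil e^{(\kappa_0+\varepsilon)N}\rceil.\tag{17}$$
We first show that independent sequences differ in very few places from a shuffled collection of independent $t$-groups.

**Proposition 4.** *Consider $n$ classes of $D_1+m$ users each, with independent uniform sequences $s_k$. On an extended probability space there are virtual sequences $\tilde s_k$ and $D_1$ disjoint groups, each taking its $j$th member from class $j$, with the following properties.*

*(i) Given the memberships, the virtual tuples of the groups are independent with density $\phi$. The remaining virtual sequences are uniform, and are independent of these tuples and of each other.*

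*(ii) The expected number of users with $\tilde s_k\ne s_k$ is at most $D_1e^{-\kappa_0N/3}$.*

*Proof:* Suppose $M\ge m$ users remain in each class, with independent uniform sequences. Define a second law by choosing one user uniformly from each class, giving this tuple the density $\phi$, and leaving the others independent and uniform. Its density $\Phi$ is the average of $\phi$ over all $M^n$ tuples.

Two random tuples agree exactly on a set $S$ of classes with probability at most $M^{-|S|}$. In that case the expected product of their densities is $\int\phi_S^2$. This equals one for $|S|\le1$, and is at most $\sup\phi_S$ otherwise. By (13),
$$\mathbb E\Phi^2-1\le\sum_{j\ge2}(n/M)^je^{\varepsilon N+\kappa_0N(j-2)}\le2n^2e^{\varepsilon N}/M^2.$$
The relative entropy is at most $\mathbb E\Phi^2-1$. By (T2) on $nM$ coordinates, we can pass from the first law to the second while changing, on average, at most
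$$\sqrt{n^3e^{\varepsilon N}/M}\le e^{-\kappa_0N/3}$$
sequences.

Make this change, draw the planted tuple from its conditional law given the changed sequences, and set it aside. Given the memberships and virtual sequences of all groups set aside so far, the remaining virtual sequences are again independent and uniform. Repeat $D_1$ times with fresh randomness. $\Box$

An exact equilibrium must also place the users left over. The next result allows these users to depend on the sequences in any way.

**Proposition 5.** *Let $A$ be a fixed set of $e^{\kappa N+o(N)}$ users. With probability at least $1-1/K$, the following holds for every user $k$ and every set $F$ of at most $e^{(\kappa-3\varepsilon)N}$ users. There is a $t$-group whose first member is $k$, whose other members lie in $A\setminus F$, and which attracts no user outside it.*

*Proof:* Fix $k$ and condition on $s_k=s$. It suffices to bound the failure probability by $K^{-2}$. Let $\pi(x)$ be the probability that $x$ is attracted by a group whose first sequence is $s$ and whose other sequences have density $\phi(s,\cdot)$. We claim that, for some constant $0<c'\le c$,
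$$\int\pi\,d\mu\le e^{-(\kappa+2c)N},\qquad\sup_x\pi(x)\le e^{-c'N}.\tag{18}$$

The first bound follows from (15). For the second, write $x=s\cos\vartheta+y\sin\vartheta$, with $y$ a unit vector orthogonal to $s$. By invariance, we may take $y$ uniform on that sphere and independent of $Q$. By (T4) and $\|Q\|\le C$, except with probability $e^{-c'N}$ we have $y^TQy\ge\alpha-\eta$ and $|s^TQy|\le\eta$. Also $s^TQs\ge1+J(t)-3\varepsilon\ge\alpha-\eta$, since $J(t)>\alpha-1$. Thus $x^TQx\ge\alpha-2\eta>\mathcal J+\eta$, which proves (18).

Let $r$ be a large constant and $M=\lfloor|A|/N^2\rfloor$. In $A\setminus\{k\}$, choose $6r$ disjoint *pools*, each made of $n-1$ disjoint blocks of $M$ users. A *candidate* $\Gamma$ takes one user from each block of a pool and has weight $M^{-(n-1)}\phi(s,s_\Gamma)$. For pool $i$, define:

- $W_i$, the total weight of its candidates;
- $W_i'$, the sum of the products of weights over ordered pairs of intersecting candidates, including equal pairs;
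- $W_i''$, the total weight of candidates for which the group $(k,\Gamma)$ attracts some outside user.

We have $\mathbb EW_i=1$. Counting overlaps as in Proposition 4,
$$\operatorname{Var}W_i\le\mathbb EW_i'\le\sum_{j\ge1}(n/M)^je^{\varepsilon N+\kappa_0N(j-1)}\le2ne^{\varepsilon N}/M.$$
Hence the conditions
$$W_i\ge3/4,\qquad W_i'\le e^{(2\varepsilon-\kappa)N}\tag{19}$$
fail with probability at most $e^{-\varepsilon N/2}$, independently over pools. Under (19), the Cauchy–Schwarz inequality bounds the weight of candidates meeting any permitted $F$ by $\sqrt{n|F|W_i'}<1/4$. So it suffices to find one pool satisfying both (19) and $W_i''\le1/4$.

Fix $3r$ pools. The probability that all have $W_i''>1/4$ is at most $4^{3r}\,\mathbb E\prod_iW_i''$. This expectation is a probability in a planted model. In that model, one fixed candidate in each of the $3r$ pools independently has density $\phi(s,\cdot)$, and all other users except $k$ are independent and uniform. The event is that each planted group attracts an outside user.

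On this event, choose one attracted user for each planted group. Draw an arc $i\to j$ if the user chosen for $i$ belongs to candidate $j$. A loopless graph with out-degrees at most one is 3-colorable. So there are $r$ candidates that each attract a user, other than $k$, lying outside all $r$ of them.

Fix such a set of $r$ candidates, and condition on all other sequences. The candidates are independent, so the event just described has probability at most $P^r$, where $P=\sum_j\pi(s_j)$ is summed over those outside users. By (18), the planted users contribute at most $3rne^{-c'N}$ to $P$. The contribution $P_0$ of the uniform users satisfies
$$\mathbb E\exp(e^{c'N}P_0)\le\exp\big(2Ke^{c'N}e^{-(\kappa+2c)N}\big)\le2.$$
Therefore $\mathbb EP^r\le e^{-c'rN+o(N)}$.

If no pool is suitable, then either $3r$ pools violate (19) or $3r$ pools have $W_i''>1/4$. Summing over the boundedly many choices of pools, the failure probability is at most
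$$e^{-3\varepsilon rN/2+o(N)}+e^{-c'rN+o(N)}.$$
This is below $K^{-2}$ when $r$ is large. $\Box$

*Proof of Theorem 2:* Choose $\bar t<t_1<t_2<t_\kappa$, and write $J_i=J(t_i)$ and $\bar I_i=\sigma^2/(1-\gamma^*J_i)$. For $t_1$ close enough to $t_\kappa$,
$$\gamma^*J_1<1,\qquad\gamma^*(J_1-\mathcal J)<\theta/2,\qquad\bar I_2<\bar I_1<\sigma^2+\gamma^*\bar I_2(\mathcal J+\eta).\tag{20}$$
Indeed, as $t_1\to t_\kappa$, the ratio of the last expression to $\bar I_1$ tends to $1+\gamma^*\eta$. Fix $\kappa_0\in(\Lambda(t_2),\kappa)$, and then a small $\varepsilon$ satisfying (17).

*Step 1: Sub-bands.* We divide the carriers and users among $B=e^{o(N)}$ sub-bands. For flat gains take $B=1$.

For multipath gains take $B=NT$ equal arcs of the frequency circle. Assign each user to the arc containing a maximizer of its gain as a function of continuous frequency, breaking ties uniformly at random. By circular symmetry of the taps, these assignments are independent and uniform. The gain is a trigonometric polynomial of degree less than $T$. By Bernstein's inequality, it is at least $1-2\pi/N$ times its maximum throughout the assigned arc.

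In both cases, by Chernoff's bound, w.h.p. each sub-band has $D'=e^{\kappa N+o(N)}$ carriers and $K'$ users, with $K'/D'=K/D+o(1)$. Each user has gain $(1-o(1))\max_\ell h_{k\ell}$ throughout its sub-band. These estimates are uniform. We condition on this division, which is independent of the sequences.

Steps 2 and 3 are carried out in each sub-band, but attraction always refers to all $K$ users. Their failure probabilities are exponentially small, so w.h.p. they succeed in all sub-bands.

*Step 2: Placing almost all users.* Put
$$D_2=\lfloor e^{(\kappa-4\varepsilon)N}\rfloor,\qquad D_1=D'-D_2,\qquad n=\lceil K'/(D_1+m)\rceil.$$
Note that $K'/(D_1+m)=K/D+o(1)$. Split the users into $n$ classes of size $D_1+m$, completing the last class with dummy users that have fresh uniform sequences. Apply Proposition 4 with $t=t_1$. Call a user *altered* if $\tilde s_k\ne s_k$; users of other sub-bands count as unaltered here. Discard a group if it contains an altered user, or if its virtual tuple attracts the true sequence of a real user outside it.

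By (15), the expected number of groups attracting an unaltered outsider is at most $KDe^{-(\kappa+2c)N}$. To handle altered outsiders, take an $\eta/(2C)$-net of the sphere with $e^{O(N)}$ points. If some unit vector is attracted by $N$ virtual groups, then some net point has $x^TQx\le\mathcal J+2\eta$ for those groups. By independence and (15), this has probability at most
$$e^{O(N)}\big(De^{-(\kappa+2c)N}\big)^N\le e^{-cN^2}.$$
Outside this event, each altered user causes at most $N$ discards.

Let $\mathcal L$ be the set of real users of the sub-band who are in no surviving group. At most $nm$ users were never grouped. Proposition 4(ii), (17) and Markov's inequality now give
$$|\mathcal L|\le e^{(\kappa-5\varepsilon)N}$$
except with probability $e^{-\varepsilon N/2}$. Give each surviving group its own carrier. The number of empty carriers is then between $D_2$ and $2D_2$, and so exceeds $|\mathcal L|$.

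*Step 3: Filling the empty carriers.* Add users of class $n-1$ to $\mathcal L$ until it has one user for each empty carrier. For each user of $\mathcal L$ in turn, apply Proposition 5 with $t=t_2$ and with $A$ equal to class $n-1$. Let $F$ consist of $\mathcal L$ and all members of the groups already formed in this step. This is permitted, since $|F|\le2nD_2\le e^{(\kappa-3\varepsilon)N}$.

Place the new groups on the empty carriers, withdrawing their members from any groups of Step 2. Delete the dummy users. Every user is now on exactly one carrier of its sub-band, and every group retains its first $n-2$ members. All loads lie in $\{n-2,n-1,n\}$, and hence within $3$ of $K/D$.

*Step 4: Powers and best responses.* On each carrier $\ell$, solve
$$I_k=\sigma^2+\gamma^*\sum_{j\ne k}(s_j^Ts_k)^2I_j$$
over its users. Set $p_{k\ell}=\gamma^*I_k/h_{k\ell}$ for these users, and zero for all others. If the carrier holds a $t_i$-group, then by (14) the row sums of squared correlations are within $3\varepsilon$ of $J_i$. The Neumann series converges and gives $I_k=\bar I_i+O(\varepsilon)$, with a constant independent of $\varepsilon$ and $N$. Every user has SIR exactly $\gamma^*$.

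Consider a user $k$ and any other carrier $\ell'$. There are two possibilities.

- User $k$ was not in the group originally formed for $\ell'$. Then that group does not attract $k$, so $I_{k\ell'}\ge\sigma^2+\gamma^*\bar I_2(\mathcal J+\eta)-O(\varepsilon)$. On its own carrier, $I_k\le\bar I_1+O(\varepsilon)$.
- User $k$ was withdrawn from $\ell'$ in Step 3. Then (14) gives $I_{k\ell'}\ge\sigma^2+\gamma^*\bar I_1J_1-O(\varepsilon)=\bar I_1-O(\varepsilon)$. On its own carrier, $I_k\le\bar I_2+O(\varepsilon)$.

By (20), for small $\varepsilon$ the ratio $I_{k\ell'}/I_k$ exceeds a constant greater than one in both cases. By Step 1, moving can raise the gain by a factor of at most $1+o(1)$. Each user's own carrier is therefore the unique maximizer of $h_{k\ell}/I_{k\ell}$, and the allocation is a strict Nash equilibrium. Finally,
$$u_k/\bar u_k\ge(1-o(1))\,\sigma^2/I_k\ge1-\gamma^*\mathcal J-\theta.\qquad\Box$$

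*Proof of Theorem 1(c):* Apply Theorem 2 with all gains equal to one. The SIRs in (1) depend on powers and gains only through the products $p_{k\ell}h_{k\ell}$. Dividing each power by the true gain therefore gives an admissible allocation. $\Box$

## VII. Numerical Results

For $1/\gamma^*<\alpha<1+1/\gamma^*$ with $\alpha\ne1$, let $t$ solve $J(t)=1/\gamma^*$ and put $\kappa^*(\alpha)=\Lambda(t)$. The condition $\gamma^*\mathcal J<1$ is then the same as $\kappa>\kappa^*(\alpha)$. Loads below this range are supported for every $\kappa>0$, and loads above it for none.

The table evaluates (3) and (4) at $\gamma^*=6.4$, the value used in [1]. The averaged model stops at $\alpha\approx0.156$, and optimal sequences stop at $\alpha\approx1.156$.

| Load $\alpha$ | Ratio to the averaged limit | $t$ | $\kappa^*(\alpha)$ |
|---|---|---|---|
| 0.25 | 1.6 | 0.383 | 0.0062 |
| 0.33 | 2.1 | 0.552 | 0.020 |
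| 0.50 | 3.2 | 0.751 | 0.068 |
| 0.75 | 4.8 | 0.906 | 0.18 |
| 1.10 | 7.0 | 0.904 | 0.52 |

Small exponents already give large gains. Since $J=\alpha(1-t)+O(t^2)$ and $\Lambda=\alpha t^2/8+O(t^3)$, the threshold satisfies
$$\gamma^*\alpha=1+\sqrt{8\gamma^*\kappa}+O(\kappa)\qquad(\kappa\to0).$$
For scale, $N=128$ and $D=16$ give $(\ln D)/N\approx0.022$, an exponent at which the limiting threshold is more than twice the averaged limit. The theorems are asymptotic and do not certify this gain at those finite sizes.

## VIII. Conclusion

We have determined the user capacity of multi-carrier CDMA with matched filters, fixed uniform sequences, no power limit and exponentially many carriers, for limiting loads other than one. With flat gains, or Rayleigh multipath with subexponentially many taps, strict and evenly loaded equilibria exist up to this capacity. They asymptotically attain the best max-min normalized efficiency of any admissible allocation. As the carrier exponent grows, carrier selection alone recovers the whole gain in user capacity offered by optimal sequence design.

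Two questions remain open. For Rayleigh gains that are independent across all carriers, Theorem 1 gives the capacity, but the equilibrium threshold is not determined here. We have also not shown that the distributed algorithm of [1], or any efficient algorithm, reaches the equilibria constructed above.
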